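# Order on the Data, Chaos off It: Feature Sensitivity for OOD Detection in Hierarchical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models can flag out-of-distribution (OOD) inputs through the sensitivity of their intermediate features to small perturbations. In experiments, this signal keeps the correct sign when reconstruction error does not, and it is stronger inside the network than at the output. The existing explanation uses two Gaussian sheets and a hand-built feature. We give an explanation based on depth, for tree-structured data models with positive rules and their exact belief-propagation denoiser, which has the architecture of a U-Net.

On in-distribution (ID) data, sensitivity averaged over noise levels is bounded at every layer. On bounded inputs made of independent patches, it grows exponentially with height through the lower half of the tree, unless the features collapse. For symmetric models with random relabeling rules above the Kesten–Stigum threshold, we rule out collapse. There, every bounded input that is independent of the rules at one sufficiently low level is detected with probability tending to one. With binary labels this threshold is sharp. In the binary case we also exhibit near-OOD shifts that deep features detect with AUROC tending to one, while at the same noise level the reconstruction error and the output spectrum match their ID values up to an exponentially small error.

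## 1 Introduction

An unsupervised OOD detector must choose the sign of its score before it sees any OOD data. Scores built from generative models often get this sign wrong. Simple unfamiliar images can receive higher likelihood than training images (Nalisnick et al., 2019). Diffusion reconstruction error (Graham et al., 2023) can invert in the same way.

Recent detectors therefore use derivatives of the denoiser. EigenScore (Shoushtari et al., 2026) measures the spectrum of the output Jacobian. DUO (Javid et al., 2026) measures the Jacobian of an intermediate decoder layer. It finds that this score rises on OOD inputs even where the output-level score is flat or reversed.

The analysis of DUO places ID data on two parallel sheets, places OOD data on their midplane, and writes down a feature that contains the branch probability. As its authors note, the resulting advantage over the Bayes output depends on how the feature's coordinates are weighted. This leaves two questions. Why should sensitivity be larger on an unfamiliar input that was not placed between two modes? And why should a deep layer see more than the output?

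We study these questions in generative hierarchical models. Their Bayes denoiser is computed by belief propagation, whose two passes form the encoder and decoder of a U-Net (Mei, 2024; Sclocchi et al., 2025). The intermediate features are therefore dictated by the data model.

Our key idea is that depth treats redundant and unrelated evidence differently. On ID data, neighboring patches describe a common cause, and pooling them does not amplify noise. On unfamiliar data, the network pools unrelated evidence. A bounded feature with substantial variance cannot be close to a sum of many small independent terms, because such a sum has Gaussian tails. Every few layers therefore create new interactions between patches, and these multiply the total sensitivity by a constant larger than one.

Our main contributions, all for the exact belief-propagation denoiser, are:

- **Collapse or chaos.** In every hierarchical model with positive rules, bounded inputs with independent patches have exponentially growing sensitivity in the lower half of the tree, provided their features stay nondegenerate (Theorem 1). Noise-averaged ID sensitivity stays bounded.
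- **A one-sided guarantee.** In symmetric models with random relabelings above the Kesten–Stigum threshold, the growth holds for every bounded input that is independent of the relabelings at one low level. With binary labels, the ID–OOD ordering can invert below the threshold (Theorem 2).
- **A separation of features from outputs.** With binary labels above the threshold, we exhibit a near-OOD shift that deep features detect sample by sample. At the same noise level, reconstruction error and every top-$K$ output score are asymptotically unchanged (Theorem 3).

## 2 Background and problem setup

**Hierarchical models.** Consider a tree in which each internal node has $b\ge2$ children. Leaves have height $0$ and the root $o$ has height $n$. Each node $v$ carries a label $S_v\in\{1,\dots,k\}$, with $k\ge2$. The root label is uniform. Given $S_v=a$, the labels of the children of $v$ are drawn from a rule
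$$P_v(a_1,\dots,a_b\mid a)\ge\varepsilon>0,$$
which may vary with $v$.

Let $H=\{h\in\mathbb R^k:\sum_ah_a=0\}$. Leaf $i$ emits the pixel $X_i=e_{S_i}-\mathbf 1/k\in H$. The law $p$ of the image $X$ is the ID distribution, in dimension $d=(k-1)b^n$. The pixels below a node form its *patch*. Any input, ID or OOD, is noised as $Y=X+\sigma Z$, with $Z$ an independent standard Gaussian.

**The denoiser and its features.** Write $y_v$ for the noisy patch of $v$. The *encoder feature* $h_v\in H$ is the centered log-likelihood of $S_v$ given $y_v$, and $\mu_v=\operatorname{softmax}(h_v)$. At leaves, $h_i=y_i/\sigma^2$. At a node with children $u_1,\dots,u_b$,
$$\mu_v(a)\ \propto\sum_{a_1,\dots,a_b}P_v(a_1,\dots,a_b\mid a)\prod_{l}\mu_{u_l}(a_l).\tag{1}$$
The *decoder feature* is
$$\rho_v=\mathbb P_p(S_v=\cdot\mid Y=y)=\operatorname{softmax}(h_v+\xi_v).$$
Here $\xi_v\in H$ summarizes the pixels outside the patch, and $h_v$ enters through a skip connection. The tap at height $r$ is $\phi_r=(\rho_v)_{\operatorname{height}(v)=r}$. The bottleneck is $\phi_n$, and the Bayes denoiser is $D=(\rho_i-\mathbf 1/k)_i$, a shifted copy of $\phi_0$. Every tap consists of probability vectors, so no layer is favored by scaling.

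**Sensitivity as an OOD score.** We score a single noisy input by
$$s_r(y)=b^{\,r-n}\,\|\nabla\phi_r(y)\|_F^2,\tag{2}$$
the mean squared sensitivity per node.

DUO sums the leading eigenvalues of the Gram matrix of responses to $M$ random probes. For fixed $M$ and infinitesimal probes, that statistic equals $s_r$ up to a deterministic normalization and a random factor bounded away from $0$ and $\infty$ in probability (Appendix A.1). The diverging ID–OOD ratios proved below therefore apply to it.

**Conventions.** Unless stated otherwise, $\sigma$ lies in a fixed compact interval $I\subset(0,\infty)$ of positive length, and OOD pixels have norm at most $R$. Constants $c,C>0$ may depend on $b,k,I,R$ and on the rule parameter ($\varepsilon$, or $\theta$ below). They never depend on $n$ or $r$. We write $\asymp$ for equality up to such constants.

## 3 Analysis of feature sensitivity

We first bound sensitivity on ID data and show how depth amplifies it on other inputs. We then compare features with the output.

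### 3.1 Why sensitivity stays small on ID data

**Proposition 1 (ID sensitivity budget).** *For every hierarchical model and every tap,*
$$\int_0^\infty2\sigma\,\mathbb E_p[s_r]\,d\sigma\le1.$$
*In particular, if $\sigma$ is uniform on $I$, then $\mathbb P_p(s_r\ge t)\le C/t$ for all $t>0$.*

This is a standard filtering identity. On ID data, the sensitivity of a posterior measures how quickly its accuracy improves as the noise decreases. The total possible improvement is bounded, however many pixels feed the feature. Appendix A.1 gives the derivation.

### 3.2 Collapse or chaos: what depth does to unrelated evidence

Inputs without long-range dependence exceed this budget by an exponential factor, unless their features degenerate.

**Theorem 1 (Collapse or chaos).** *Let $p$ be any hierarchical model with rules bounded below by $\varepsilon$. Let $q$ have pixels of norm at most $R$ and independent patches at some height $j\ge1$. Fix $\sigma\in I$ and $j\le r\le n/2$. Suppose that, for some $\kappa>0$,*
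$$\operatorname{Cov}_q(\mu_v)\succeq\kappa\,\mathrm{Id}\ \text{ on }H\quad\text{for all }v\text{ with }j\le\operatorname{height}(v)\le r.\tag{3}$$
*Then, with constants that also depend on $j$ and $\kappa$,*
$$\mathbb P_q\big(s_r\ge e^{cr}\big)\ge1-Ce^{-cr}.$$

The rules and the patch laws need no symmetry. If (3) holds throughout $I$ and $\sigma$ is uniform on $I$, thresholding $s_r$ at $e^{cr}$ makes both error probabilities at most $Ce^{-cr}$. The effect is collective: the influence of each individual pixel decays exponentially with height, while the sum of the squared influences grows. Appendix A.3 gives the proof.

### 3.3 Foreign inputs: a threshold for one-sided detection

We now remove condition (3) and the independence of patches in a symmetric family.

In the *dictionary model*, each non-root node $u$ has a permutation $\pi_u$ of the labels, called its dictionary. Given the parent label $a$, the child takes the label $\pi_u(a)$ with probability $\theta\in(0,1)$ and a uniform label otherwise. Children are conditionally independent. The dictionaries are drawn independently and uniformly, and the denoiser knows them. Probabilities below include this draw.

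Call an input $X$ *$j$-foreign* if its pixels have norm at most $R$ and the dictionaries at height $j$ are independent of the pair ($X$, all other dictionaries). Every fixed bounded image is $0$-foreign, as is a sample from any bounded dataset unrelated to the model. A $j$-foreign input may share all ID structure below height $j$.

**Theorem 2 (Detection above the Kesten–Stigum threshold).** *Consider the dictionary model at any $\sigma\in I$.*

*(i) **Foreign inputs.** If $b\theta^2>1$, then for every tap $r\le n$ and every $j$-foreign input with $j\le cr$,*
$$\mathbb P\big(s_r\ge e^{cr}\big)\ge1-C\exp(-e^{cr}).$$

*(ii) **ID inputs.** If $b\theta^2>1$ and $k=2$, then $\mathbb E_p[s_r]\le Ce^{-cr}$.*

*(iii) **Sharpness.** If $b\theta^2<1$ and $k=2$, then for every $\alpha>0$ there is a pixel value whose constant image satisfies $\mathbb P(s_n^{\mathrm{OOD}}\ge s_n^{\mathrm{ID}})\le\alpha$ for all $n\ge1$.*

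Above the threshold, one score with one sign has AUROC tending to one as $r\to\infty$, uniformly over these foreign inputs. For $k=2$ this holds at each noise level. For general $k$, it holds with $\sigma$ uniform on $I$, by Proposition 1.

Reconstruction has no such guarantee. At any sufficiently large fixed noise level, the blank image has lower expected reconstruction error than ID data (Appendix B.4), yet part (i) applies to it. Appendices B and C give the proofs.

**Remark 1 (The features are forced).** Suppose a network computes $D$ exactly in the dictionary model. Suppose also that some activation, computed from $y_v$, is the only route from a non-root patch $v$ to the outputs outside it. Then that activation determines $h_v$ (Appendix B.4). Moreover, smooth, uniformly bi-Lipschitz reparametrizations of the $\rho_v$ change $s_r$ only by a constant factor, so they preserve the exponential rates.

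### 3.4 From output sensitivity to intermediate features

When bottleneck sensitivity is large, the output inherits it. Indeed, Cauchy–Schwarz gives $\lambda_{\max}(\nabla D)\ge\sigma^2\|\nabla\rho_o\|_{\mathrm{op}}^2$. But the output spectrum also has a floor of order one, caused by uncertainty about individual pixels. By Theorem 2(ii), deep binary features have no such floor, which lets them reveal much subtler shifts.

Let the *near-OOD* distribution be the same model with its dictionaries at height $j=n-\Delta$ redrawn. It has the same parts as the ID data and assembles them differently.

**Theorem 3 (Features detect what output readouts miss).** *Let $k=2$ and $b\theta^2>1$, and fix $\sigma\in I$. There is $c>0$ such that the following holds as $n\to\infty$ with $\Delta/\sqrt n\to\infty$ and $\Delta\le cn$. Let $(X,Y)$ be an ID input and $(X',Y')$ a near-OOD input.*

*(i) **Features.** For any taps $r\ge n-c\Delta$ and any coupling of the inputs,*
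$$\mathbb P\big(s_r(Y')\ge e^{c\Delta}s_r(Y)\big)\to1.$$

*(ii) **Output.** There is a coupling under which, with probability tending to one, the OOD-to-ID ratio is $1+O(e^{-cn})$ simultaneously for the reconstruction error $\|X-D(Y)\|^2$, for $s_0$, and for the sum of the $K$ largest eigenvalues of $\nabla D$, for every $K\le d$.*

Suppose, for example, that scores are recorded with independent log-normal errors of any fixed positive variance. Then every detector built from a fixed number of these output readouts has AUROC tending to $1/2$, because the two laws merge in total variation. Feature sensitivity recorded in the same way has AUROC tending to one. Appendix D gives the proof.

## 4 Related work

**Diffusion-based OOD detection.** DUO (Javid et al., 2026) introduced the feature-sensitivity score and the empirical comparison with the output that motivates this paper. EigenScore and SCOPED (Barkley et al., 2026) use output derivatives. Rouzoumka et al. (2026) analyze internal feature values under a local Gaussian approximation. Distribution-free bounds on the ID posterior covariance appear in *Distribution-Free Regularity Bounds for Diffusion Models* (2026). Our results give lower bounds off the ID distribution. Some restriction on the OOD law is unavoidable for such results (Zhang et al., 2021).

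**Hierarchical models.** The correspondence between U-Nets and belief propagation is due to Mei (2024), building on the denoising analysis of Sclocchi et al. (2025). Mossel (2016) considered hierarchical models whose representation changes along each edge.

**Broadcasting on trees.** The threshold $b\theta^2=1$ goes back to Kesten and Stigum (1966). For binary labels, Mossel et al. (2016) proved that leaf noise is asymptotically irrelevant at high signal strength. Yu and Polyanskiy (2024) proved this in general by strengthening the stringy-tree comparison of Evans et al. (2000). Our Lemma 6 is an infinitesimal form of their comparison, which we prove because we need an exponential rate.

**Order and chaos.** Statistical physics predicts stability for Bayes-optimal inference (Nishimori, 2001) and instability for spin glasses (de Almeida and Thouless, 1978; Thouless, 1986; Mézard and Parisi, 2001). That contrast is the source of our approach. For binary labels with random boundary values, non-collapse above the threshold is due to Chayes et al. (1986) and Pemantle and Peres (2010). Poole et al. (2016) describe an order–chaos transition in wide random networks. We are not aware of an earlier proof of exponential sensitivity for typical inputs throughout the supercritical range, or of its use to separate features from outputs.

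## 5 Limitations and future work

Our results concern exact belief propagation on trees, with infinitesimal probes and no experiments. They do not show that gradient training finds these features, and they do not cover overlapping receptive fields. The constants are not optimized. Growth that is exponential in height is polynomial in the number of pixels in a patch.

Condition (3) remains an assumption outside the dictionary model. For $k\ge3$, the ID bound requires averaging over noise levels, and we do not claim that the threshold is sharp. We do not treat $b\theta^2=1$. Finally, Theorem 3 compares specific readouts, in relative terms, at a fixed noise level. It does not exclude detection by other functions of the output, or at noise levels that grow with $n$.

## References

- J.-B. Bardet, N. Gozlan, F. Malrieu, and P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures: explicit bounds and dimension dependence. *Bernoulli*, 24, 2018.
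- B. Barkley, P. Culbertson, and D. Fridovich-Keil. SCOPED: Score-curvature out-of-distribution proximity evaluator for diffusion. *ICLR*, 2026.
- J. T. Chayes, L. Chayes, J. P. Sethna, and D. J. Thouless. A mean field spin glass with short-range interactions. *Comm. Math. Phys.*, 106, 1986.
- J. R. L. de Almeida and D. J. Thouless. Stability of the Sherrington–Kirkpatrick solution of a spin glass model. *J. Phys. A*, 11, 1978.
- *Distribution-Free Regularity Bounds for Diffusion Models*. arXiv:2612.37978, 2026.
- B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.*, 9, 1981.
- W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman. Broadcasting on trees and the Ising model. *Ann. Appl. Probab.*, 10, 2000.
- M. Fujisaki, G. Kallianpur, and H. Kunita. Stochastic differential equations for the non linear filtering problem. *Osaka J. Math.*, 9, 1972.
- M. S. Graham et al. Denoising diffusion models for out-of-distribution detection. *CVPR Workshops*, 2023.
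- A. Javid, S. Shoushtari, and N. González-Prelcic. DUO: Dual readouts of diffusion models for OOD detection. arXiv:2611.13304, 2026.
- H. Kesten and B. P. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Ann. Math. Statist.*, 37, 1966.
- R. Lyons. Random walks, capacity and percolation on trees. *Ann. Probab.*, 20, 1992.
- S. Mei. U-Nets as belief propagation: Efficient classification, denoising, and diffusion in generative hierarchical models. arXiv:2404.18444, 2024.
- M. Mézard and G. Parisi. The Bethe lattice spin glass revisited. *Eur. Phys. J. B*, 20, 2001.
- E. Mossel. Deep learning and hierarchal generative models. arXiv:1612.09057, 2016.
- E. Mossel, J. Neeman, and A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.*, 26, 2016.
- E. Nalisnick et al. Do deep generative models know what they don't know? *ICLR*, 2019.
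- H. Nishimori. *Statistical Physics of Spin Glasses and Information Processing*. Oxford University Press, 2001.
- R. Pemantle and Y. Peres. The critical Ising model on trees, concave recursions and nonlinear capacity. *Ann. Probab.*, 38, 2010.
- B. Poole et al. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*, 2016.
- Y. A. Rouzoumka et al. Backbone-equated diffusion OOD via sparse internal snapshots. arXiv:2605.11014, 2026.
- A. Sclocchi, A. Favero, and M. Wyart. A phase transition in diffusion models reveals the hierarchical nature of data. *PNAS*, 122, 2025.
- S. Shoushtari, Y. Wang, X. Shi, M. S. Asif, and U. S. Kamilov. EigenScore: OOD detection using posterior covariance in diffusion models. *ICLR*, 2026.
- D. J. Thouless. Spin-glass on a Bethe lattice. *Phys. Rev. Lett.*, 56, 1986.
- Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations. *IEEE Trans. Inf. Theory*, 2024. arXiv:2211.15242.
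- L. Zhang, M. Goldstein, and R. Ranganath. Understanding failures in out-of-distribution detection with deep generative models. *ICML*, 2021.

## Appendix overview

- **Appendix A** treats general hierarchical models and proves Proposition 1 and Theorem 1.
- **Appendix B** treats foreign inputs and proves Theorem 2(i).
- **Appendix C** treats binary ID data and proves Theorem 2(ii) and (iii).
- **Appendix D** proves Theorem 3.

Throughout, $\operatorname{osc}h=\max_ah_a-\min_ah_a$. For $u$ below $v$, we write
$$A_{vu}=\partial h_v/\partial h_u,\qquad G_v=\|\nabla h_v\|_F^2 .$$
Since patches are disjoint, $G_v=\sum_u\|A_{vu}\nabla h_u\|_F^2$, where $u$ runs over any one level below $v$.

## A Proofs for general hierarchical models

### A.1 Proof of Proposition 1 and the probe estimator

Let $V=e_{S_v}$, and observe $\tilde Y_t=tX+B_t$, where $B$ is an independent Brownian motion. The statistic $\tilde Y_t/t$ is sufficient for the observations up to time $t$, and it has the law of $Y$ with $\sigma^2=1/t$.

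The filtering equation (Fujisaki et al., 1972) states that $\mathbb E[V\mid\tilde Y_t]$ has increments $\operatorname{Cov}(V,X\mid\tilde Y_t)\,d\tilde B_t$ for a Brownian motion $\tilde B$. By the Itô isometry,
$$\int_0^\infty\mathbb E\|\operatorname{Cov}(V,X\mid\tilde Y_t)\|_F^2\,dt\le\mathbb E\|V\|^2=1.$$
Differentiating Bayes' formula gives $\nabla\rho_v=\sigma^{-2}\operatorname{Cov}(V,X\mid Y)$. Substitute $t=\sigma^{-2}$ and average over $v$. The tail bound is Markov's inequality. ∎

**The probe estimator.** Let $J=\nabla\phi_r\neq0$, and take probes $w_l=g_l/\|g_l\|$ with $g_l$ standard Gaussian. Any top-$K$ mass of their response Gram matrix lies between $\|Jw_1\|^2$ and $\sum_{l\le M}\|Jw_l\|^2$. The upper bound has mean $M\|J\|_F^2/d$.

For the lower bound, write $\|Jg_1\|^2/\|J\|_F^2=\sum_i\lambda_i\gamma_i^2$, with $\gamma_i$ standard normal, $\lambda_i\ge0$ and $\sum_i\lambda_i=1$. This is at least $\exp(-\sum_i\lambda_i|\log\gamma_i^2|)$, and the sum in the exponent has a universal finite mean. Since $\mathbb E\|g_1\|^2=d$, the claim in Section 2 follows.

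### A.2 How one patch affects a feature

**Lemma 1 (Factorization).** *The following hold for every input.*

*(a) We have $\operatorname{osc}\xi_u\le\log(1/\varepsilon)$ at all nodes and $\operatorname{osc}h_u\le\log(1/\varepsilon)$ at internal nodes. For a child $u$ of $v$, the matrix $A_{vu}$ contracts $\operatorname{osc}$ by the factor $1-\varepsilon$. Consequently $G_v\le Cb^{\operatorname{height}(v)}$ and, for $r\ge1$,*
$$s_r\ge c\,b^{\,r-n}\sum_{\operatorname{height}(v)=r}G_v.\tag{4}$$

*(b) If $u$ is an internal node equal to or below $v$, then*
$$\mu_v=\psi(h_u),\qquad\psi(h)=\sum_a\operatorname{softmax}(h+\xi)_a\,\beta_a.\tag{5}$$
*Here $\operatorname{osc}\xi\le\log(1/\varepsilon)$, the $\beta_a$ are probability vectors, and $(\xi,\beta)$ depends only on pixels outside $u$. With $|\beta_{vu}|=\max_{a,a'}\|\beta_a-\beta_{a'}\|_\infty\le1$, every $w\in H$ satisfies*
$$\|A_{vu}w\|\asymp\big\|\operatorname{Cov}_{a\sim\operatorname{softmax}(h_u+\xi)}(\beta_a,w_a)\big\|\le C|\beta_{vu}|\,\|w\|.\tag{6}$$

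*Proof.* (a) Summing out the siblings of $u$ in (1) gives a kernel $Q(a,a')\in[\varepsilon,1]$ with
$$\mu_v(a)\propto\sum_{a'}Q(a,a')\mu_u(a'),\qquad e^{\xi_u(a')}\propto\sum_ae^{\xi_v(a)}Q(a,a').$$
Together with $\xi_o=0$, this gives both oscillation bounds.

Modulo constant vectors, $A_{vu}$ is the stochastic matrix whose rows are proportional to $Q(a,\cdot)\mu_u(\cdot)$. Each row dominates $\varepsilon\mu_u$, which gives the contraction and the bound on $G_v$.

The derivative of softmax is uniformly well conditioned on bounded subsets of $H$. Differentiating $\rho_v$ with respect to $y_v$ alone therefore gives (4).

(b) Regard the subtree of $v$ as a model with a uniform root. Condition on its pixels outside $u$. Let $\operatorname{softmax}(\xi)$ be the conditional law of $S_u$, and let $\beta_a$ be the conditional law of $S_v$ given also $S_u=a$. The Markov property gives (5), and differentiating (5) gives (6). ∎

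### A.3 Proof of Theorem 1

Define the total influence of the level $t$ steps below $v$ by
$$\mathcal I_t(v)=\sum_{u\ t\text{ levels below }v}\mathbb E\operatorname{tr}\operatorname{Cov}(\mu_v\mid\text{pixels outside }u).$$

**Lemma 2 (Influence growth).** *Suppose the noisy patches at height $j\ge1$ are independent and (3) holds. If $j+t\le\operatorname{height}(v)\le r$, then $\mathcal I_t(v)\ge ce^{ct}$. The constant depends only on $b,k,\varepsilon,\kappa$.*

*Proof.* We have $\mathcal I_0\ge\kappa$, and $\mathcal I_t$ is nondecreasing by the Efron–Stein inequality. It suffices to find constants $N$ and $c_1>0$ with $\mathcal I_{t+N}\ge(1+c_1)\mathcal I_t$ whenever both sides are in range.

Fix $u$ lying $t$ levels below $v$, and condition on the pixels outside $u$. Take one coordinate of (5), still denoted $\psi$, so that the $\beta_a$ are now scalars. Coordinates with constant $\beta$ contribute nothing. Otherwise, rescale so that $\operatorname{osc}\beta=1$. Then $|\psi-\mathbb E\psi|\le1$.

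*The variance is bounded below.* Normalize $\xi$ so that $e^{\xi_a}\in[\varepsilon,1]$. Then
$$\psi-\mathbb E\psi=\frac{\langle g,\mu_u\rangle}{\langle e^\xi,\mu_u\rangle},\qquad g_a=e^{\xi_a}(\beta_a-\mathbb E\psi),\qquad\|g\|\ge\varepsilon/2.$$
Write $g=g_H+\alpha\mathbf 1$ with $g_H\in H$. By (3),
$$\mathbb E\langle g,\mu_u\rangle^2\ge\kappa\|g_H\|^2+\big(\alpha+\langle g_H,\mathbb E\mu_u\rangle\big)^2\ge c\|g\|^2.$$
The denominator is at most one, so $\operatorname{Var}\psi\ge c_0$ for a constant $c_0>0$.

*The feature is far from additive.* View $\psi$ as a function of the independent patches $y_w$, for $w$ lying $N$ levels below $u$. Its additive part is $L=\sum_wL_w$, where $L_w=\mathbb E[\psi\mid y_w]-\mathbb E\psi$. By Lemma 1(a), $|L_w|\le C(1-\varepsilon)^N$. We claim that, for a large constant $N$,
$$\mathbb E(\psi-\mathbb E\psi-L)^2\ge c_1.\tag{7}$$
If $\operatorname{Var}L\le c_0/2$, this follows from orthogonality. Otherwise, the Berry–Esseen theorem gives
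$$\mathbb P(L\ge2)\ge\mathbb P\big(\mathcal N(0,c_0/2)\ge2\big)-C(1-\varepsilon)^N,$$
which is a positive constant for large $N$. On this event $|\psi-\mathbb E\psi-L|\ge1$, proving (7).

*Interactions increase influence.* Let $\psi=\sum_E\psi_E$ be the orthogonal Hoeffding decomposition over sets $E$ of these patches (Efron and Stein, 1981). Then
$$\sum_w\mathbb E\operatorname{Var}(\psi\mid\text{all patches but }w)=\sum_E|E|\,\mathbb E\psi_E^2\ge\operatorname{Var}\psi+\mathbb E(\psi-\mathbb E\psi-L)^2.$$
Since $\operatorname{Var}\psi\le1$, the right side is at least $(1+c_1)\operatorname{Var}\psi$. Undo the rescaling, average over the conditioning, and sum over coordinates and over $u$. ∎

*Proof of Theorem 1.* A law supported in a ball of radius $R_0$, convolved with $\mathcal N(0,\sigma^2\mathrm{Id})$, satisfies the Poincaré inequality with constant $\sigma^2e^{4R_0^2/\sigma^2}$ (Bardet et al., 2018). Apply this to each patch of height $j$, with $R_0=Rb^{j/2}$. For $v$ at height $r$,
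$$ce^{c(r-j)}\le\mathcal I_{r-j}(v)\le C\,\mathbb E\|\nabla\mu_v\|_F^2\le C\,\mathbb EG_v.$$
The $b^{n-r}$ variables $G_v$ are independent and lie in $[0,Cb^r]$. By Chebyshev's inequality, their sum is below half its mean with probability at most
$$\frac{Cb^r}{\sum_v\mathbb EG_v}\le Cb^{2r-n}e^{-cr}\le Ce^{-cr}.$$
Now apply (4) and adjust the constants. ∎

## B Foreign inputs in the dictionary model

### B.1 Removing the dictionaries

Let $\Gamma_u$ be the composition of the dictionaries from the root down to $u$. Replacing $S_u$ by $\Gamma_u^{-1}(S_u)$ makes every dictionary the identity. This permutes the coordinates of each pixel and feature, so it preserves $s_r$ and the law of the noise. We use these coordinates from now on.

With $z_u=\mu_u-\mathbf 1/k$, the recursion becomes
$$\mu_v\propto\prod_{u\text{ child of }v}(\mathbf 1/k+\theta z_u),\qquad h_v=\sum_{u\text{ child of }v}F(h_u),\tag{8}$$
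where $F(h_u)$ is the centered logarithm of $\mathbf 1/k+\theta z_u$. The recursion commutes with permutations of the labels. Since softmax is bi-Lipschitz on bounded subsets of $H$, it has two further properties:

- With the other children fixed, $z_u\mapsto z_v$ is uniformly bi-Lipschitz.
- For internal $u$, the least singular value of $A_{vu}$ is at least $c^{\operatorname{dist}(u,v)}$. The same holds for a leaf $u$ when $y_u$ lies in a fixed bounded set.

For a $j$-foreign input, condition on $X$ and on all dictionaries at other heights. The $\Gamma_u$ at height $j$ are then independent and uniform. In the new coordinates, the noisy patches at height $j$ are therefore independent and *symmetric*: the law of each is unchanged when one permutation is applied to all of its pixels.

### B.2 Features do not collapse

**Lemma 3 (No collapse).** *Let $b\theta^2>1$, and let the noisy patches at height $j$ be independent and symmetric. Let $\kappa_t$ be the minimum of $\mathbb E\|z_u\|^2$ over nodes at height $t$. There are $\lambda>1$ and $\kappa_*>0$, depending only on $b,k,\theta$, such that*
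$$\kappa_{t+1}\ge\min(\kappa_*,\lambda\kappa_t)\qquad(t\ge j).$$
*At heights at least $j$, we also have $\operatorname{Cov}(\mu_u)=\frac{\mathbb E\|z_u\|^2}{k-1}\,\mathrm{Id}$ on $H$.*

*Proof.* Symmetry gives $\mathbb Ez_u=0$ and the form of the covariance. Write (8) as $z_v=T(z_1,\dots,z_b)$. The map $T$ is smooth on a compact convex domain, and $T(z,0,\dots,0)=\theta z$. Hence
$$\|T(z_1,z_2,\dots,z_b)-T(0,z_2,\dots,z_b)-\theta z_1\|\le C\|z_1\|\sum_{l\ge2}\|z_l\|.$$
By symmetry, $\mathbb E\,T(0,z_2,\dots,z_b)=0$.

Suppose first that every child has $\mathbb E\|z_l\|^2\le\alpha$, for a small constant $\alpha$. Then $\|\mathbb E[z_v\mid z_l]-\theta z_l\|\le C\sqrt\alpha\,\|z_l\|$. These conditional expectations are orthogonal components of $z_v$, so
$$\mathbb E\|z_v\|^2\ge b(\theta-C\sqrt\alpha)^2\kappa_t.$$
Choose $\alpha$ so that $C\sqrt\alpha<\theta$ and the factor $\lambda=b(\theta-C\sqrt\alpha)^2$ exceeds one.

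Otherwise, some child has $\mathbb E\|z_l\|^2>\alpha$. Whenever the children are independent, the bi-Lipschitz property gives
$$\operatorname{tr}\operatorname{Cov}(z_v)\ge c\operatorname{tr}\operatorname{Cov}(z_l).\tag{9}$$
We may therefore take $\kappa_*=c\alpha$. ∎

### B.3 From mean growth to typical growth

Lemma 2 bounds a mean, which could be dominated by rare inputs. We pass to typical inputs with a weighted second-moment argument, in the manner of Lyons (1992).

**Lemma 4 (Typical growth).** *Assume the setting of Lemma 3, with $j\ge1$ and $\kappa_j\ge\kappa>0$. For each $u$ at height $j$, let $\chi_u\in\{0,1\}$ be a permutation-invariant function of $y_u$ with $\mathbb E\chi_u\ge\delta>0$. If $v$ has height $j+\Delta$, then*
$$\mathbb P\Big(\sum_{u\text{ below }v}\chi_u\|A_{vu}\|_F^2\ge\delta e^{c\Delta}\Big)\ge1-C\exp(-\delta e^{c\Delta}).$$
*The constants depend only on $b,k,\theta,\kappa$.*

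*Proof.* Let $N$ be a large constant. We define positive semidefinite matrices on $H$ at heights $j,j+N,j+2N,\dots$. At height $j$, let $T_u=\chi_u\mathrm{Id}/((k-1)\mathbb E\chi_u)$. Above it, let
$$\tilde T_w=\sum_{u\ N\text{ levels below }w}A_{wu}T_uA_{wu}^\top,\qquad T_w=\frac{\tilde T_w}{\mathbb E\operatorname{tr}\tilde T_w}.$$
Each $T_u$ is a function of $y_u$ with $\mathbb E\operatorname{tr}T_u=1$. Applying a permutation $\Pi$ to $y_u$ sends $(h_u,T_u)$ to $(\Pi h_u,\Pi T_u\Pi^\top)$.

Put $B_w=\sum_u\mathbb E|\beta_{wu}|^2$. Lemma 3 verifies (3), so Lemma 2 gives
$$B_w\ge\mathcal I_N(w)/k\ge ce^{cN}.$$

*First moment.* Condition on the pixels outside $u$. Choose a coordinate of $\beta$ whose oscillation is $|\beta_{wu}|$. For any $x\in H$, some permutation $\Pi$ puts the entries of $x$ in the same order as this coordinate. For any probability vector $\rho$ with entries bounded below,
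$$\operatorname{Cov}_\rho(\beta,\Pi x)=\tfrac12\sum_{a,a'}\rho_a\rho_{a'}(\beta_a-\beta_{a'})\big((\Pi x)_a-(\Pi x)_{a'}\big)\ge c|\beta_{wu}|\,\|x\|.$$
By symmetry, we may apply a uniform permutation to $y_u$, and it equals $\Pi$ with probability $1/k!$. Using (6) for each eigenvector $x$ of $T_u$ gives
$$\mathbb E\big[\operatorname{tr}(A_{wu}T_uA_{wu}^\top)\mid\text{pixels outside }u\big]\ge c|\beta_{wu}|^2.$$
Thus $\mathbb E\operatorname{tr}\tilde T_w\ge cB_w\ge2$ for large $N$.

*Second moment.* By (6), $\operatorname{tr}\tilde T_w\le C\sum_u|\beta_{wu}|^2\operatorname{tr}T_u$. Let $V=\max_u\mathbb E(\operatorname{tr}T_u)^2$, and expand the square. For diagonal terms, $\beta_{wu}$ is independent of $T_u$. For off-diagonal terms, use $|\beta_{wu}|\le1$ and the independence of the $T_u$. For large $N$, we obtain
$$\mathbb E(\operatorname{tr}T_w)^2\le\frac{C(B_wV+b^{2N})}{B_w^2}\le\frac V2+Cb^{2N}.$$
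Fix such an $N$. Initially $V\le1/\delta$, so all these second moments are at most $C/\delta$. The Paley–Zygmund inequality gives $\mathbb P(\operatorname{tr}T_w\ge1/2)\ge c\delta$.

Every normalizing constant is at least $2$. Hence, for $w$ at height $j+tN$, with probability at least $c\delta$,
$$\sum_{u\text{ at height }j}\chi_u\|A_{wu}\|_F^2\ge\delta\,2^t\operatorname{tr}T_w\ge\delta\,2^{t-1}.\tag{10}$$

*Amplification.* For a small constant $c_2$ and large $\Delta$, write $\Delta=tN+\ell$ with $c_2\Delta\le\ell<c_2\Delta+N$. The events (10) are independent across the $b^\ell$ nodes lying $\ell$ levels below $v$. At least one occurs, except with probability at most $\exp(-c\delta b^\ell)$.

By the singular-value bound in B.1, the sum at $v$ is then at least $c^{2\ell}\delta\,2^{t-1}$. Taking $c_2$ small gives the claim. Bounded $\Delta$ is absorbed into $C$. ∎

### B.4 Proof of Theorem 2(i)

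Condition as in B.1. Given also the permutations at height $j$, the noisy pixels are independent. Each has $\operatorname{tr}\operatorname{Cov}(z_i)\ge c$, by compactness in the pixel value and in $\sigma$. Iterating (9) gives $\kappa_j\ge c^{j+1}$. By Lemma 3, $\kappa_{j'}\ge\kappa_*$ at some height $j'$ with $j<j'\le C(j+1)$.

For $u$ at height $j'$, let $\chi_u$ indicate that the first pixel of $y_u$ has norm at most $R+\sigma$. Then $\mathbb E\chi_u\ge c$. On this event, differentiating in that pixel alone gives $\nabla h_u\nabla h_u^\top\succeq e^{-Cj'}\mathrm{Id}$.

For $v$ at height $r$, Lemma 4 now gives
$$G_v\ge e^{-Cj'}\sum_u\chi_u\|A_{vu}\|_F^2\ge c\,e^{c(r-j')-Cj'},$$
except with probability $C\exp(-ce^{c(r-j')})$. If $j$ is at most a small multiple of $r$ and $r$ is large, the lower bound is at least $e^{c'r}$. By Markov's inequality, at least half the nodes at height $r$ satisfy it, except with twice that probability. Apply (4) and adjust the constants. ∎

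**Reconstruction inversion and Remark 1.** For a child $u$ of $v$, the decoder recursion is
$$\xi_u=F\Big(\xi_v+\sum_{w\text{ sibling of }u}F(h_w)\Big).\tag{11}$$
The map $F$ fixes $0$ and contracts $\operatorname{osc}$, by the argument of Lemma 1(a). Pixels outside the height-$t$ patch containing a leaf $i$ therefore affect $\rho_i$ by at most $Ce^{-ct}$, uniformly in $\sigma$. The leaf features inside that patch tend to zero in probability as $\sigma\to\infty$. Thus $\mathbb E\|D_i\|^2\to0$, uniformly in $n$. The expected error per pixel tends to $0$ for the blank image and to $1-1/k$ for ID data.

The map $F$ is also injective. By (8) and (11), with all pixels outside $v$ fixed, the output at any leaf outside $v$ is an injective function of $h_v$. This proves the first claim of Remark 1. The second follows from the chain rule.

## C Binary labels on ID data

Write $S_v=\pm1$, $h_v=(\eta_v,-\eta_v)$ and $m_v=\tanh\eta_v$. Then $\eta_v=\sum_uf(\eta_u)$, where $f(\eta)=\operatorname{artanh}(\theta\tanh\eta)$. Direct calculation gives
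$$f'(\eta)=\frac{\theta}{1+(1-\theta^2)\sinh^2\eta}\in\Big[\frac{\theta}{\cosh^2\eta},\,\theta\Big],\qquad|(\log f')'|\le2.\tag{12}$$
Now $A_{vu}$ is the scalar product of the factors $f'(\eta_w)$ along the path from $u$ up to, but excluding, $v$. Also,
$$G_v=2\|\nabla\eta_v\|^2=\sum_uA_{vu}^2G_u,$$
and $G_i=\sigma^{-4}$ at leaves.

### C.1 Decoupling

**Lemma 5 (Decoupling).** *Let $u$ be internal. Replacing $\eta_u$ by $0$ changes each $A_{vu'}$, for $u'$ at the height of $u$, by at most a constant factor. Under $p$, even functions of disjoint patches are jointly independent, and each is independent of the pixels outside its patch. Hence, for every even function $\Xi\ge0$ of $y_u$,*
$$\mathbb E[A_{vu}^2\Xi]\asymp\mathbb E[A_{vu}^2]\,\mathbb E\Xi.$$

*Proof.* The replacement changes the ancestor at distance $t$ by at most $C\theta^t$, so (12) gives the first claim. Given the labels of their roots, disjoint patches are independent of each other and of the remaining pixels. Changing $S_u$ negates $y_u$ in law, which preserves the law of an even function. This gives the second claim. For the last, compare $A_{vu}$ with its value at $\eta_u=0$, which depends only on pixels outside $u$. ∎

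### C.2 Contraction above the threshold

We allow a general observation channel at the leaves, because Appendix D needs it. Call a channel *symmetric* if changing the sign of its input negates its output in law.

**Lemma 6 (ID contraction).** *Let $b\theta^2>1$. Suppose the leaves are observed through independent copies of a symmetric channel with $\mathbb Em_i^2\ge\kappa>0$. Let $m_v^*$ be the posterior mean of $S_v$ given the exact leaf labels below $v$. With constants depending only on $b,\theta,\kappa$:*

*(a) $\mathbb Em_v^2\ge c$ at every node.*

*(b) For $t<\operatorname{height}(v)$, we have $\sum_{u\ t\text{ levels below }v}\mathbb EA_{vu}^2\le Ce^{-ct}$.*

*(c) $\mathbb E(m_v-m_v^*)^2\le Ce^{-c\operatorname{height}(v)}$.*

*Proof.* (a) This is the Kesten–Stigum calculation. Let $v$ have height $t$, and let $L=\sum_im_i$ over its leaves. Then
$$\mathbb E[S_vL]\ge\kappa(b\theta)^t,\qquad\mathbb EL^2\le b^t\sum_{l=0}^t(b\theta^2)^l\le C(b\theta)^{2t}.$$
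Cauchy–Schwarz gives $\mathbb Em_v^2\ge(\mathbb E S_vL)^2/\mathbb EL^2\ge c$.

(b) Take $v$ as the root. We construct a flow down the tree that loses a fixed fraction of its mass at every node.

*The flow.* For a node $u$, let $O$ be the observations outside it. Write $\nu=\mathbb E[S_u\mid O]$, so that $|\nu|\le\theta$, and write $\mathbb E[S_v\mid O,S_u]=\alpha+\gamma S_u$. The joint law of $O$ and the observations below $u$ has density $1+\nu m_u$ with respect to the product of their marginals. Thus $\mathbb Em_v^2=\mathbb E\Phi_u(m_u)$, where
$$\Phi_u(m)=\mathbb E_O\Big[(1+\nu m)\Big(\alpha+\gamma\frac{\nu+m}{1+\nu m}\Big)^2\Big].$$
The function $\Phi_u$ is even by symmetry. Uniformly on $[-1,1]$,
$$\Phi_u''(m)=2\,\mathbb E_O\frac{\gamma^2(1-\nu^2)^2}{(1+\nu m)^3}\asymp\mathbb E\gamma^2.$$
Define $J_u=\mathbb E[m_u\Phi_u'(m_u)]$. By (a), $J_u\asymp\min\Phi_u''$. For internal $u$, both $\eta_u$ and $\eta_v$ are bounded, so $A_{vu}\asymp|\gamma|$ and $J_u\asymp\mathbb EA_{vu}^2$. At the root, $\Phi_v(m)=m^2$ and $J_v\le2$.

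*Splitting off one child.* Let $x$ and $x'$ be the posterior means of $S_u$ given two disjoint groups of its children's observations. Give them their marginal laws and make them independent. Their true joint law has density $1+xx'$, and their combined posterior mean is $m=(x+x')/(1+xx')$.

For an even convex $\Phi$, put $\Psi(x,x')=(1+xx')\Phi(m)$. Differentiation gives
$$(1+xx')\,m\Phi'(m)-(x\partial_x+x'\partial_{x'})\Psi=2xx'\big(m\Phi'(m)-\Phi(m)\big).\tag{13}$$
Average (13) over the independent signs of $x$ and $x'$. With $m_\pm=\big||x|\pm|x'|\big|/(1\pm|xx'|)$, the right side becomes
$$|xx'|\int_{m_-}^{m_+}m\,\Phi''(m)\,dm\ \ge\ 2(\min\Phi'')\,x^2x'^2(1-x^2)(1-x'^2).\tag{14}$$
Here we used
$$m_+^2-m_-^2=\frac{4|xx'|(1-x^2)(1-x'^2)}{(1-x^2x'^2)^2}.$$

*The loss at a node.* Apply (13) with $\Phi=\Phi_u$. Take $x=\theta m_w$ for the first child $w$, and let $x'$ come from the remaining children. The first term on the left has mean $J_u$. By Bayes' rule, $\Phi_w(m)=\mathbb E_{x'}\Psi(\theta m,x')$, so $\mathbb E[x\partial_x\Psi]=J_w$.

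The remaining term is $\mathbb E[x'\tilde\Phi'(x')]$, where $\tilde\Phi(x')=\mathbb E_x\Psi(x,x')$. This function is even. It is also convex, because
$$\partial_{x'}^2\Psi=\frac{(1-x^2)^2\,\Phi''(m)}{(1+xx')^3}.$$
We can therefore repeat the split on the remaining children, with a nonnegative loss each time.

In the first split, $|x|$ and $|x'|$ are bounded away from $1$, and their second moments are bounded below by (a). By (14),
$$\sum_{w\text{ child of }u}J_w\le J_u-c\min\Phi_u''\le(1-c')J_u.\tag{15}$$
Iterating (15) proves (b).

(c) The observations are obtained from the leaf labels by adding independent randomness, so
$$\mathbb E(m_v-m_v^*)^2=\mathbb E(m_v^*)^2-\mathbb Em_v^2.$$
Keeping only the sign of each $m_i$, with ties broken at random, cannot increase $\mathbb Em_v^2$. The result is a binary symmetric channel with correlation $\lambda_0=\mathbb E|m_i|\ge\kappa$.

Let $U(\lambda)$ be the value of $\mathbb Em_v^2$ for such a channel with correlation $\lambda$. There $m_i=\pm\lambda$, so differentiating one leaf at a time gives $\lambda U'(\lambda)=\sum_iJ_i$. By (15), this is at most $2(1-c')^{\operatorname{height}(v)}$, uniformly for $\lambda\in[\kappa,1]$. Integrate from $\lambda_0$ to $1$. ∎

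### C.3 Proof of Theorem 2(ii) and (iii)

*Part (ii).* At height one, $G_u\le C$. Lemma 6(b) therefore gives
$$\mathbb E_pG_v\le Ce^{-c\operatorname{height}(v)}.\tag{16}$$
By (11) and (12), $\|\nabla\rho_v\|_F^2\le C(G_v+\sum_wG_w)$, where $w$ runs over the siblings of $v$ and of its ancestors. If $v$ has height $r$, there are $b-1$ such nodes at each height from $r$ to $n-1$. Summing (16) proves the claim.

*Part (iii).* At the root, $s_n\asymp G_o$. For every input, (12) gives
$$\frac{\sigma^4G_o}{(b\theta^2)^n}=b^{-n}\sum_i\prod_{w}\Big(\frac{f'(\eta_w)}\theta\Big)^2\le b^{-n}\sum_i\Big(\frac{f'(\eta_i)}{\theta}\Big)^2,\tag{17}$$
where $w$ runs along the path from leaf $i$, excluding the root. For a constant image whose pixels have norm $R$, the mean of the right side tends to zero as $R\to\infty$, uniformly in $n$.

It remains to bound the left side from below on ID data. In the notation of (13), averaging over signs gives
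$$\mathbb E\frac{(x+x')^2}{1+xx'}=\mathbb E\frac{x^2+x'^2-2x^2x'^2}{1-x^2x'^2}\le\mathbb Ex^2+\mathbb Ex'^2.$$
Hence $\mathbb E_pm_w^2\le(b\theta^2)^{\operatorname{height}(w)}$, as in Evans et al. (2000).

By (12), the nonnegative quantity $\log(\theta/f'(\eta_w))$ is at most $Cm_w^2$ at internal nodes and at most $2|\eta_w|$ at leaves. Since $b\theta^2<1$, its sum along any path has bounded mean. By Jensen's inequality, the negative logarithm of the left side of (17) also has bounded mean. That side is therefore bounded away from zero in probability, uniformly in $n$. Choosing $R$ large proves the claim. ∎

## D Proof of Theorem 3

In the coordinates of B.1, a near-OOD input can be written as $(X',Y')=(UX,UY)$. Here $(X,Y)$ is ID, and $U$ multiplies each patch at height $j$ by an independent uniform sign. The patches of $Y'$ are independent, and each has the ID marginal law.

### D.1 The features separate

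Typical sensitivity can be far below its mean, so we compare quantiles. Let $G^{(j)}$ have the ID law of $G_u$ at height $j$. Fix $\delta\in(0,1)$, and choose $\tau>0$ with
$$\mathbb P(G^{(j)}\ge\tau)\ge\delta\ge\mathbb P(G^{(j)}>\tau).$$

*The OOD score is far above $\tau$.* Apply Lemma 4 with $\chi_u=\mathbf 1\{G_u\ge\tau\}$. Its hypothesis on $\kappa_j$ holds by Lemma 6(a). With probability tending to one,
$$G_o(Y')\ge\delta\tau e^{c\Delta},\tag{18}$$
where $c$ does not depend on $\delta$.

We next show that
$$\mathbb P\big(G_o(Y)>\tau e^{C\sqrt n}\big)\le\delta+o(1).\tag{19}$$
To do so, we compare $G^{(j)}$ with the *top* $j$ levels of the ID tree. Let $\Lambda=\sum_uA_{ou}^2$, where $u$ runs over height $\Delta$.

*The bottom $\Delta$ levels do not increase the score.* Fix $T>0$. For each $u$, let $A^0_{ou}$ and $\Lambda^u$ be the values of $A_{ou}$ and $\Lambda$ at $\eta_u=0$. By Lemma 5, they are within constant factors of the original values and are jointly independent of $G_u$. Using (16),
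$$\begin{aligned}\mathbb E[G_o\mathbf 1_{\Lambda\le T}]&\le C\sum_u\mathbb E\big[(A_{ou}^0)^2\mathbf 1_{\Lambda^u\le CT}\big]\,\mathbb EG_u\\&\le Ce^{-c\Delta}\,\mathbb E[\Lambda\mathbf 1_{\Lambda\le C'T}]\le C''Te^{-c\Delta}.\end{aligned}$$
By Markov's inequality, uniformly in $T$,
$$\mathbb P(G_o>T)\le\mathbb P(\Lambda>T)+Ce^{-c\Delta}.\tag{20}$$

*The top $j$ levels behave like one patch.* Observe each label at height $\Delta$ through a fresh noisy pixel. Run the encoder on these observations, and denote the results by $\tilde\eta$ and $\tilde A$. Then $\tilde G=\sigma^{-4}\sum_u\tilde A_{ou}^2$ has the law of $G^{(j)}$.

A fresh pixel and an original height-$\Delta$ patch are both symmetric channels. Both satisfy the hypothesis of Lemma 6 with a constant $\kappa$, the latter by part (a). Apply part (c) to each channel. For $w$ lying $t\ge1$ levels above height $\Delta$, this gives
$$\mathbb E|\eta_w-\tilde\eta_w|\le Ce^{-ct}.$$

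Fix a path $u=w_0,w_1,\dots,w_j=o$. For $t\ge1$, put
$$e_t=|\eta_{w_t}-\tilde\eta_{w_t}|,\qquad\zeta_t=\sum_{w\text{ sibling of }w_t}|\eta_w-\tilde\eta_w|.$$
We have $e_1\le C$ and $e_{t+1}\le\theta e_t+\zeta_t$. Hence $\sum_te_t\le C(1+\sum_t\zeta_t)$.

The $\zeta_t$ are bounded, and $\mathbb E\zeta_t\le Ce^{-ct}$. They are sums of even functions of the original and fresh observations in disjoint subtrees, so they are independent, as in Lemma 5. For $\lambda\ge1$,
$$\log\mathbb E\,e^{\lambda\sum_t\zeta_t}\le\sum_{t\ge1}\log\big(1+Ce^{C\lambda-ct}\big)\le C'\lambda^2.$$
Take $\lambda=\sqrt n$ and apply a union bound over the $b^j$ paths. With probability tending to one, $\sum_te_t\le C\sqrt n$ on all of them. A Gaussian union bound also gives $\max_u|\tilde\eta_u|\le C\sqrt n$.

On these events, (12) gives, for every $u$,
$$\frac{A_{ou}}{\tilde A_{ou}}\le\exp\Big(2|\tilde\eta_u|+2\sum_te_t\Big)\le e^{C\sqrt n}.$$
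Thus $\Lambda\le e^{C\sqrt n}\tilde G$ with probability tending to one. Taking $T=\tau e^{C\sqrt n}$ in (20) proves (19).

*Conclusion.* Since $\Delta/\sqrt n\to\infty$, (18) and (19) give $G_o(Y')\ge e^{c\Delta/2}G_o(Y)$ with probability at least $1-\delta-o(1)$, under any coupling. As $\delta$ is arbitrary, this probability tends to one.

To pass to nearby taps, put $\ell=n-r$ and $\bar m_v=\mathbb E_p[S_v\mid Y=y]$. For $v$ at height $r$,
$$\nabla\bar m_v=\sum_{\operatorname{height}(u)=r}\operatorname{Cov}_p(S_v,S_u\mid Y=y)\,\nabla\eta_u.\tag{21}$$
The covariances are at most one in absolute value, so $s_r\le C\sum_uG_u$. Also, $c^\ell\sum_uG_u\le G_o\le\sum_uG_u$. Together with (4), this gives
$$C^{-\ell-1}G_o\le s_r\le C^{\ell+1}G_o.$$
Part (i) follows when $\ell$ is at most a small multiple of $\Delta$. ∎

### D.2 The output readouts agree

We use the coupling $(X',Y')=(UX,UY)$.

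*Decomposing the denoiser.* For $u$ at height $j$, let $D_u^\pm(y_u)$ be the posterior mean of its clean patch given $y_u$ and $S_u=\pm1$. Tweedie's formula gives $(D_u^+-D_u^-)/2=\sigma^2\nabla\eta_u$. Hence $D=D^0+D^1$, where on patch $u$
$$D^0=\tfrac12(D_u^++D_u^-),\qquad D^1=\sigma^2\,\bar m_u\nabla\eta_u.$$
On each patch, $D^0$ is an odd function of that patch alone. Therefore
$$D^0(Uy)=UD^0(y),\qquad\nabla D^0(Uy)=U\,\nabla D^0(y)\,U.\tag{22}$$
By (21), the remainder satisfies
$$\|D^1\|+\|\nabla D^1\|_F\le C\sum_{\operatorname{height}(u)=j}\Big(\sqrt{G_u}+G_u+\|\nabla^2\eta_u\|_F\Big).\tag{23}$$
The right side takes the same value at $y$ and $Uy$.

*The remainder is exponentially small.* Equation (16) controls the first two terms in (23). For the third, let $V_t=\mathbb E_pG_w^2$ at height $t\ge1$. Expand the square of $G_v=\sum_wA_{vw}^2G_w$ over $N$ levels. Using $A_{vw}\le1$, Lemma 5, Lemma 6(b) and (16),
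$$V_{t+N}\le Ce^{-cN}V_t+Cb^{2N}e^{-2ct}.$$
Fixing a large $N$ gives $V_t\le Ce^{-ct}$.

Differentiating the encoder recursion twice gives
$$\nabla^2\eta_u=\sum_{w}A_{uw}\sum_{w'\text{ child of }w}f''(\eta_{w'})\,\nabla\eta_{w'}\nabla\eta_{w'}^\top,$$
where $w$ runs over the internal nodes equal to or below $u$. Terms with $w$ at the same height $t$ have disjoint supports, and $|f''|\le2$. By Lemmas 5 and 6(b), the expected squared Frobenius norm of their sum is at most
$$C\sum_{\operatorname{height}(w)=t}\mathbb E\Big[A_{uw}^2\sum_{w'}G_{w'}^2\Big]\le Ce^{-c(j-t)}e^{-ct}.$$
Summing over heights gives $\mathbb E\|\nabla^2\eta_u\|_F\le Ce^{-c'j}$.

The right side of (23) therefore has mean at most $Cb^\Delta e^{-cj}$. If $\Delta$ is at most a small multiple of $n$, it is at most $e^{-c'n}$ with probability tending to one.

*Comparing the readouts.* On this event, (22) shows that the two reconstruction residuals have norms within $2e^{-c'n}$ of each other. It also gives
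$$\|\nabla D(Y')-U\,\nabla D(Y)\,U\|_F\le2e^{-c'n}.$$
The matrix $\nabla D=\sigma^{-2}\operatorname{Cov}_p(X\mid Y)$ is positive semidefinite. By Weyl's inequality, corresponding eigenvalues differ by at most $2e^{-c'n}$.

Finally, with probability tending to one, at least $cd$ pixels have $\|Z_i\|\le1$. At each such pixel, Lemma 1(a) shows that $\rho_i$ is bounded away from the boundary of the simplex. Its squared residual and its diagonal entry in $\nabla D(Y)$ are then both at least $c$. Thus the reconstruction error, $\operatorname{tr}\nabla D(Y)$ and $\|\nabla D(Y)\|_F^2$ are all at least $cd$. Every top-$K$ mass is at least $(K/d)\operatorname{tr}\nabla D(Y)\ge cK$. The additive bounds above therefore give the ratios claimed in part (ii). ∎
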